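# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF HAN'S METHOD FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han's method minimizes the maximum of finitely many continuously differentiable functions. Each step solves a quadratic program and makes an exact line search on a penalty function. Han proved that every accumulation point is stationary when the matrices of the quadratic programs are bounded and uniformly positive definite. We give a short direct proof under the same hypotheses. Its only tools are first-order expansions and the Bolzano–Weierstrass theorem. It uses no multipliers, duality or stability theory.

AMS Subject Classification: 65K05, 90C30, 90C47

Key Words: Minimax, Quasi-Newton method, Global convergence

## SIGNIFICANCE AND EXPLANATION

The quadratic program in Han's method supplies a search direction and a prediction of the next objective value. The original convergence proof follows the directions, so it must know how the solution of a quadratic program depends on its data. We follow the predictions, for which two inequalities suffice. In the limit, the line search keeps the prediction from lying below the value attained. The quadratic program keeps it from lying, to first order, above the value at any nearby point. Hence no first-order improvement remains.

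## 1. Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be continuously differentiable. Our subject is the minimax problem

$$\min_{x\in\mathbb R^n}\ \varphi(x),\qquad \varphi(x)=\max_{1\le i\le m}f_i(x). \tag{1.1}$$

An extra variable turns it into the smooth program

$$\min_{(x,\eta)\in\mathbb R^{n+1}}\ \eta\qquad\text{s.t.}\quad f_i(x)\le\eta,\quad i=1,\dots,m. \tag{1.2}$$

In [6], Han adapted his quasi-Newton method [5] to (1.2). His main result, [6, Theorem 4.2], says that all accumulation points are stationary, provided the matrices used are bounded and uniformly positive definite.

Han's proof shows that the search directions converge, along a subsequence, to the solution of a limiting quadratic program. This step rests on Robinson's perturbation theorem for generalized equations [9]. We prove the same theorem without the step. No limiting program is formed, and we never need to know that a limit of the directions solves anything or is a descent direction.

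Section 2 recalls the method and compares our argument with earlier ones. Section 3 contains the one lemma we need, and Section 4 proves the theorem. No result from the references is used in the proof.

## 2. The Method

Norms are Euclidean, and $t^+=\max\{t,0\}$. A point $\bar x$ is *stationary* for (1.1) if its directional derivatives satisfy

$$\varphi'(\bar x;d)\ge0\qquad\text{for all } d\in\mathbb R^n. \tag{2.1}$$

With $I(x)=\{i:f_i(x)=\varphi(x)\}$, a classical equivalent condition [4] is

$$0\in\operatorname{conv}\{\nabla f_i(\bar x):i\in I(\bar x)\}. \tag{2.2}$$

We shall prove (2.1), but recall for completeness why the two agree. Only the indices in $I(\bar x)$ matter near $\bar x$, so $\varphi'(\bar x;d)=\max_{i\in I(\bar x)}\nabla f_i(\bar x)^Td$. Thus (2.2) implies (2.1). Conversely, the point $g$ of least norm in the convex hull satisfies $\nabla f_i(\bar x)^Tg\ge\|g\|^2$ for $i\in I(\bar x)$, so (2.1) with $d=-g$ gives $g=0$. (In our copy of [6], the inequality in its condition (2.1) appears reversed. The multiplier condition given there as its equivalent is our (2.2), which fixes the intended sign.)

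The method starts from any $z_0=(x_0,\eta_0)\in\mathbb R^{n+1}$. Given $z_k=(x_k,\eta_k)$ and a symmetric positive definite matrix $B_k$, it takes as search direction the solution $p_k=(d_k,\delta_k)$ of

$$\begin{aligned}
&\min_{(d,\delta)\in\mathbb R^{n+1}}\ \ \delta+\tfrac12d^TB_kd\\
&\quad\text{s.t.}\quad f_i(x_k)+\nabla f_i(x_k)^Td\le\eta_k+\delta,\qquad i=1,\dots,m.
\end{aligned} \tag{2.3}$$

Progress is measured by the penalty function

$$\theta(x,\eta)=\eta+\sum_{i=1}^m\bigl(f_i(x)-\eta\bigr)^+.$$

The next iterate is $z_{k+1}=z_k+\lambda_kp_k$, where $\lambda_k\in[0,1]$ is any stepsize such that

$$\theta(z_{k+1})\le\theta(z_k+\lambda p_k)\qquad\text{for all }\lambda\in[0,1]. \tag{2.4}$$

The only earlier convergence proof we know for precisely this method is Han's. It has four parts:

- existence and uniqueness for (2.3), from a duality theorem and a second-order uniqueness criterion;
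- a descent inequality, from the multipliers of (2.3), Danskin's formula and a division of the indices into three classes;
- convergence of a subsequence of the $p_k$ to the solution of a limiting program, from compactness of the matrices and Robinson's theorem;
- a passage to the limit in (2.4).

We keep the fourth part, which is the closedness of the line-search map familiar from Zangwill [10]. The first two become an elimination of $\delta$ and a single expansion. The third is replaced by the observation that the directions are bounded along a convergent subsequence of iterates.

Related methods that search on the objective itself are analyzed in [7] and [1, Chapter 4]. Burke [2] gave a general theory for compositions of convex and smooth functions. The closest later arguments are those of Burke and Engle [3] and of Ochs, Fadili and Brox [8], which concern more general objectives and inexact searches. Both first analyze the stepsizes to show that the decrease predicted by a convex model tends to zero, and then deduce stationarity. In [3, Theorem 4.1 and Lemma 3.2] this uses Lipschitz derivatives and epi-convergence. In [8, Proposition 20 and Theorem 22] it uses, among other hypotheses, a uniform bound on the model error, and passes through a proof that the steps vanish. Our proof needs no stepsize estimate, no uniform error bound and no preliminary proof that any sequence tends to zero.

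Two standard devices are borrowed from this literature. One is the convex model $\ell$ below with its estimate along a segment: Lemma 3.1 is the version for $\theta$ of [3, Lemma 3.1] and [8, (9)–(10)]. The other is to test a subproblem against a fixed competitor before taking limits, as in [8, (14)]. Our contribution is to combine them so that the remaining machinery is unnecessary.

## 3. Properties of the search direction

Define the continuous function

$$\ell(x,d)=\max_{1\le i\le m}\{f_i(x)+\nabla f_i(x)^Td\}.$$

A maximum changes by no more than the largest change in its entries. Hence, for fixed $x$,

$$\ell(x,e)=\varphi(x+e)+o(\|e\|)\qquad\text{as } e\to0. \tag{3.1}$$

For a given $d$, the least feasible $\delta$ in (2.3) is $\ell(x_k,d)-\eta_k$. Therefore $(d_k,\delta_k)$ solves (2.3) exactly when

$$\eta_k+\delta_k=\ell(x_k,d_k)\quad\text{and}\quad d_k\text{ minimizes }\ \ell(x_k,d)+\tfrac12d^TB_kd. \tag{3.2}$$

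The last function is continuous, strictly convex and tends to infinity with $\|d\|$. So the direction exists and is unique.

The following estimate holds for every direction that satisfies the linearized constraints, whether or not it is optimal.

**Lemma 3.1.** *Fix $z=(x,\eta)$ and $p=(d,\delta)$ with $\ell(x,d)\le\eta+\delta$. Then, as $\lambda\downarrow0$,*

$$\theta(z+\lambda p)\le(1-\lambda)\,\theta(z)+\lambda(\eta+\delta)+o(\lambda).$$

**Proof.** The hypothesis says that $\nabla f_i(x)^Td-\delta\le-(f_i(x)-\eta)$ for each $i$. Expanding $f_i$ at $x$ therefore gives

$$f_i(x+\lambda d)-(\eta+\lambda\delta)\le(1-\lambda)\bigl(f_i(x)-\eta\bigr)+o(\lambda).$$

Take positive parts, sum over $i$, and add the identity $\eta+\lambda\delta=(1-\lambda)\eta+\lambda(\eta+\delta)$. Q.E.D.

## 4. Global convergence

**Theorem 4.1** (Han [6, Theorem 4.2]). *Let $f_1,\dots,f_m$ be continuously differentiable. Suppose that the matrices $B_k$ are symmetric and that, for some $\alpha,\beta>0$,*

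$$\beta\|d\|^2\le d^TB_kd\le\alpha\|d\|^2\qquad\text{for all } k \text{ and all } d\in\mathbb R^n.$$

*If $\bar z=(\bar x,\bar\eta)$ is an accumulation point of a sequence $\{z_k\}$ produced by (2.3)–(2.4) from any starting point, then $\bar x$ is stationary for (1.1).*

**Proof.** By (3.2) and the bounds on $B_k$,

$$\ell(x_k,d_k)+\tfrac\beta2\|d_k\|^2\le\ell(x_k,e)+\tfrac\alpha2\|e\|^2\qquad\text{for all } e\in\mathbb R^n. \tag{4.1}$$

Choose a subsequence along which $z_k\to\bar z$. Taking $e=0$ in (4.1) gives

$$f_1(x_k)-\|\nabla f_1(x_k)\|\,\|d_k\|+\tfrac\beta2\|d_k\|^2\le\varphi(x_k),$$

so $d_k$ is bounded along it. Refine the subsequence so that $d_k\to\bar d$. By (3.2), $p_k$ then tends to $\bar p=(\bar d,\bar\delta)$, where $\bar\eta+\bar\delta=\ell(\bar x,\bar d)$.

By (2.4) with $\lambda=0$, the whole sequence $\theta(z_k)$ is nonincreasing. It has $\theta(\bar z)$ as an accumulation point, so

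$$\theta(\bar z)\le\theta(z_{k+1})\le\theta(z_k+\lambda p_k)\qquad\text{for all } k \text{ and all }\lambda\in[0,1].$$

Pass to the limit along the subsequence with $\lambda$ fixed, and then apply Lemma 3.1 to $\bar z$ and $\bar p$:

$$\theta(\bar z)\le\theta(\bar z+\lambda\bar p)\le(1-\lambda)\,\theta(\bar z)+\lambda\,\ell(\bar x,\bar d)+o(\lambda).$$

Subtracting $(1-\lambda)\theta(\bar z)$, dividing by $\lambda$ and letting $\lambda\downarrow0$, we get $\theta(\bar z)\le\ell(\bar x,\bar d)$.

Also $f_i(\bar x)\le\bar\eta+(f_i(\bar x)-\bar\eta)^+\le\theta(\bar z)$ for each $i$. These two facts and the limit of (4.1) give, for every $e\in\mathbb R^n$,

$$\varphi(\bar x)\ \le\ \theta(\bar z)\ \le\ \ell(\bar x,\bar d)\ \le\ \ell(\bar x,e)+\tfrac\alpha2\|e\|^2. \tag{4.2}$$

By (3.1), the right side is $\varphi(\bar x+e)+o(\|e\|)$. Putting $e=td$ and letting $t\downarrow0$ yields $\varphi'(\bar x;d)\ge0$ for every $d$. Q.E.D.

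The positivity of $\beta$ served only to provide the directions and to bound them. The proof therefore also covers $\beta=0$, provided that each program (2.3) has a solution and the chosen $d_k$ are bounded along some subsequence on which $z_k\to\bar z$. In that case a limiting program may have many solutions, which does not affect the argument.

Finally, (4.2) with $e=0$ shows that $\theta(\bar z)=\varphi(\bar x)$. If, in addition to the hypotheses of the theorem, the $f_i$ are convex, then the stationary point $\bar x$ minimizes $\varphi$. The inequalities $\varphi(\bar x)\le\varphi(x_k)\le\theta(z_k)$ then show that the whole sequence $\varphi(x_k)$ converges to the optimal value.
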